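# A Short Proof of the Stability Theorem for Signed Network Games with Binary Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary-action games on directed signed graphs that contain a structurally balanced, strictly cohesive, and indecomposable group of players. Suppose that, when this group is held at either of its two polarized profiles, the other players have a set of Nash equilibria that is globally reachable (respectively, globally stable) under best responses. Vanelli, Arditti, Como, and Fagnani proved that the whole game then has such a set, on which the group is polarized. We give a short, self-contained proof under the same hypotheses. It uses one two-sided bound on the utilities and a known scheduling rule, applied directly to the inequalities that define indecomposability.

**Index terms:** Network games, signed graphs, structural balance, cohesiveness, best response dynamics.

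## I. Introduction

When some players in a network wish to imitate their neighbors and others wish to oppose them, pure strategy Nash equilibria need not exist. Those that do exist may be inaccessible through best responses. It is then natural to ask when one well-organized group can bring the whole population to rest.

Vanelli, Arditti, Como, and Fagnani [1] give an answer for signed network games. They split the players into a group $\mathcal R$ and its complement $\mathcal S$. The group is assumed to be structurally balanced [6], strictly cohesive in a sense derived from [7], and indecomposable. Their main result [1, Theorem 2] says that global reachability and global stability of equilibria then pass to the whole game from the two games played by $\mathcal S$ against a polarized $\mathcal R$.

Their proof, the only one we know of, has three layers. A gauge transformation reduces the theorem to the case of nonnegative weights inside $\mathcal R$. That case [1, Proposition 5] is handled through an auxiliary coordination game on $\mathcal R$. The decisive fact about the auxiliary game [1, Lemma 3] is imported from [2, Theorem 4(i)], where it comes from an analysis of super-modular games and their robust improvement paths.

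Reachability of equilibria under purely coordinating interactions is well understood. Apt, Simon, and Wojtczak [3, Theorem 24] prove it for two-color coordination games by making all switches in one direction before any switch in the other. The same order appears in [2, Proposition 2(i)]. Related results cover monotone Boolean networks [4] and coordinating populations [5]. One could shorten [1] by substituting such a result for its third layer. One would still have to transform the game, set up the auxiliary game, and identify its equilibria.

In this paper we skip those reductions. We read the two inequalities in the definition of indecomposability as rules for removing an element from a set and for adding one. The schedule of [3] makes these moves terminate (Lemma 2), and indecomposability says exactly that they can only terminate at $\emptyset$ or $\mathcal R$. A single bound on the utilities (Lemma 1) shows both that the moves are best responses in the original signed game and that the group stays put afterwards.

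The schedule is not new, and Lemma 2 is essentially the argument of [3]. The simplification is that, in this form, it needs only Lemma 1 to yield the full theorem. No external result is used. The same lemmas also give the existence theorem of [1] and the robust path statement imported from [2].

The paper is arranged as follows. Section II gives the definitions, Section III the two lemmas, and Section IV the theorems and their consequences. Section V closes with some comments.

**Notational conventions.** If $x$ is a vector indexed by $\mathcal V$, then $x_{\mathcal U}$ is its restriction to $\mathcal U\subseteq\mathcal V$, and $x_{-i}$ is its restriction to $\mathcal V\setminus\{i\}$. Submatrices are written $W_{\mathcal U\mathcal U'}$.

## II. Model

### A. Signed network games with binary actions

A *network* $\mathcal G$ consists of a finite set $\mathcal V$ and a real matrix $W\in\mathbb R^{\mathcal V\times\mathcal V}$ with zero diagonal. No symmetry is assumed. We write $\mathcal G_{\mathcal U}$ for the subnetwork induced by $\mathcal U\subseteq\mathcal V$, and put
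$$w_i^{\mathcal U}=\sum_{j\in\mathcal U}|W_{ij}|.$$

**Definition 1.** Given an external field $h\in\mathbb R^{\mathcal V}$, the *signed network game* (SNG) on $\mathcal G$ has players $\mathcal V$, action profiles $x\in\{\pm1\}^{\mathcal V}$, and utilities
$$u_i(x)=u_i(x_i,x_{-i})=x_i\Big(h_i+\sum_{j\in\mathcal V}W_{ij}x_j\Big).\tag{1}$$

### B. Best responses and Nash equilibria

Since $W_{ii}=0$, we have
$$u_i(-a,x_{-i})=-u_i(a,x_{-i}),\qquad a=\pm1.\tag{2}$$
Thus $a$ is a *best response* of player $i$ to $x_{-i}$ exactly when $u_i(a,x_{-i})\ge0$. It is the only one exactly when this inequality is strict. The set $\mathcal N$ of (pure strategy) *Nash equilibria* consists of the profiles at which everyone plays a best response.

A *BR-path* is a finite sequence of profiles in which, at each step, one player switches to a best response. Paths with no steps are allowed. A set of profiles is:

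- *globally BR-reachable* if from every profile some BR-path leads into it;
- *BR-invariant* if no BR-path leads out of it;
- *globally BR-stable* if it has both properties.

### C. Balanced and indecomposable groups

Fix a partition $\mathcal V=\mathcal R\cup\mathcal S$ with $\mathcal R\neq\emptyset$, and write profiles as pairs $(x_{\mathcal R},x_{\mathcal S})$. For $y\in\{\pm1\}^{\mathcal R}$, let $\Gamma^{(y)}$ be the game with players $\mathcal S$ and utilities $z\mapsto u_i(y,z)$. Let $\mathcal N_{\mathcal S}^{(y)}$ be its set of Nash equilibria. If $\mathcal S$ is empty, this game has a single profile, which is an equilibrium.

The subnetwork $\mathcal G_{\mathcal R}$ is *structurally balanced* if some $\tau\in\{\pm1\}^{\mathcal R}$ satisfies
$$\tau_iW_{ij}\tau_j\ge0,\qquad\forall i,j\in\mathcal R.\tag{3}$$
We call $\pm\tau$ the *polarized* profiles of $\mathcal R$. This includes consensus, where $\tau$ is constant.

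**Definition 2** ([1], [2]). Let $h^-\le h^+$ be vectors in $\mathbb R^{\mathcal R}$. Then $\mathcal G_{\mathcal R}$ is *$(h^-,h^+)$-indecomposable* if, for every nonempty proper subset $P$ of $\mathcal R$, some player $i$ satisfies one of
$$i\in P,\qquad w_i^{P}+h_i^+<w_i^{\mathcal R\setminus P},\tag{4}$$
$$i\in\mathcal R\setminus P,\qquad w_i^{\mathcal R\setminus P}-h_i^-<w_i^{P}.\tag{5}$$

In [1, Theorem 2] this condition is imposed on the network with weights $\tau_iW_{ij}\tau_j$. That is the same requirement, since only the moduli of the weights enter (4) and (5).

## III. Preliminary results

For $P\subseteq\mathcal R$ and $i\in\mathcal R$, put
$$d_i(P)=w_i^P-w_i^{\mathcal R\setminus P}.$$
This quantity is nondecreasing in $P$. Given $h^-\le h^+$, call player $i$

- an *exit* of $P$ if $i\in P$ and $d_i(P)+h_i^+<0$;
- an *entry* of $P$ if $i\in\mathcal R\setminus P$ and $d_i(P)+h_i^->0$.

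These are just (4) and (5). Indecomposability therefore says that every subset other than $\emptyset$ and $\mathcal R$ has an exit or an entry. A *move* removes an exit from the current set or adds an entry to it.

### A. Moves are best responses

**Lemma 1.** Consider an SNG, let $\tau$ satisfy (3), and set
$$h_i^{\pm}=\tau_ih_i\pm w_i^{\mathcal S},\qquad i\in\mathcal R.\tag{6}$$
For a profile $x$, let $P(x)=\{j\in\mathcal R:x_j=\tau_j\}$. Then, for every $i\in\mathcal R$,
$$d_i(P(x))+h_i^-\ \le\ u_i(\tau_i,x_{-i})\ \le\ d_i(P(x))+h_i^+.\tag{7}$$
In particular, if $i$ is an exit or an entry of $P(x)$, then switching is her only best response at $x$.

*Proof.* By (3), $\tau_iW_{ij}x_j=|W_{ij}|\tau_jx_j$ for $j\in\mathcal R$. Hence (1) gives
$$u_i(\tau_i,x_{-i})=\tau_ih_i+d_i(P(x))+\tau_i\sum_{j\in\mathcal S}W_{ij}x_j.$$
The last term has modulus at most $w_i^{\mathcal S}$, which proves (7). By (7), an exit plays $\tau_i$ while $u_i(\tau_i,x_{-i})<0$, and an entry plays $-\tau_i$ while $u_i(\tau_i,x_{-i})>0$. The last claim follows from (2). ∎

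### B. Moves can be made to terminate

**Lemma 2.** Let $h^-\le h^+$. From any subset of $\mathcal R$, some finite sequence of moves leads to a set with no exit and no entry.

*Proof.* Move as long as possible, adding an entry only when there is no exit. Suppose that $i$ is added to $P$. Then
$$d_j(P\cup\{i\})+h_j^+\ \ge\ d_j(P)+h_j^+\ \ge\ 0,\qquad\forall j\in P\cup\{i\}.$$
The second inequality holds for $j\in P$ because $P$ has no exit. It holds for $j=i$ because $i$ is an entry and $h_i^+\ge h_i^-$. So $P\cup\{i\}$ has no exit, and an addition is never followed by a removal. The set therefore first shrinks and then grows, and the process stops within $2|\mathcal R|$ moves. ∎

## IV. Main results

### A. Existence of Nash equilibria

Existence needs only the lower bound in (7).

**Theorem 1** ([1, Theorem 1]). Consider an SNG and let $\tau$ satisfy (3). Suppose that $w_i^{\mathcal R}+\tau_ih_i\ge w_i^{\mathcal S}$ for all $i\in\mathcal R$, and that $\mathcal N_{\mathcal S}^{(\tau)}\ne\emptyset$. Then some $x^*\in\mathcal N$ has $x^*_{\mathcal R}=\tau$.

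*Proof.* Take $x^*=(\tau,z)$ with $z\in\mathcal N_{\mathcal S}^{(\tau)}$. The players in $\mathcal S$ play best responses by the choice of $z$. For $i\in\mathcal R$, (7) gives $u_i(x^*)\ge w_i^{\mathcal R}+\tau_ih_i-w_i^{\mathcal S}\ge0$. ∎

### B. Stability of Nash equilibria

We now prove the main theorem of [1].

**Theorem 2** ([1, Theorem 2]). Consider an SNG, let $\tau$ satisfy (3), and define $h^\pm$ by (6). Suppose that $\mathcal G_{\mathcal R}$ is $(h^-,h^+)$-indecomposable and that the strict cohesiveness condition
$$w_i^{\mathcal R}-|h_i|>w_i^{\mathcal S},\qquad\forall i\in\mathcal R,\tag{8}$$
holds. Put $\overline{\mathcal N}=\{x\in\mathcal N:x_{\mathcal R}\in\{\pm\tau\}\}$.

(i) If $\mathcal N_{\mathcal S}^{(y)}$ is globally BR-reachable in $\Gamma^{(y)}$ for both $y=\pm\tau$, then $\overline{\mathcal N}$ is globally BR-reachable.

(ii) If $\mathcal N_{\mathcal S}^{(y)}$ has a subset that is globally BR-stable in $\Gamma^{(y)}$ for both $y=\pm\tau$, then $\overline{\mathcal N}$ has a globally BR-stable subset.

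*Proof.* *The group can polarize.* Start from any profile $x$. By Lemma 2, some sequence of moves leads from $P(x)$ to a set with no exit and no entry. By indecomposability, this set is $\emptyset$ or $\mathcal R$. By Lemma 1, switching the corresponding players in turn is a BR-path. It ends at a profile $(y,x_{\mathcal S})$ with $y\in\{\pm\tau\}$.

*Once polarized, it stays so.* Let $x$ be any profile with $x_{\mathcal R}=\pm\tau$. Then $d_i(P(x))=\pm w_i^{\mathcal R}$, so (2), (7), and (8) give
$$u_i(x)=\pm u_i(\tau_i,x_{-i})\ \ge\ w_i^{\mathcal R}\pm\tau_ih_i-w_i^{\mathcal S}\ >\ 0,\qquad\forall i\in\mathcal R.$$
Every player in $\mathcal R$ is thus playing her only best response. Consequently, for $y=\pm\tau$ and every $z$:

$(\ast)$ The BR-paths from $(y,z)$ are exactly the BR-paths of $\Gamma^{(y)}$ from $z$, with $y$ held fixed. Moreover, $(y,z)\in\mathcal N$ if and only if $z\in\mathcal N_{\mathcal S}^{(y)}$.

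*The other players settle.* For $y=\pm\tau$, let $Z^{(y)}$ be $\mathcal N_{\mathcal S}^{(y)}$ in case (i), and the given stable subset in case (ii). By $(\ast)$, the set
$$Z=\{(y,z):y\in\{\pm\tau\},\ z\in Z^{(y)}\}$$
is contained in $\overline{\mathcal N}$ and can be reached from every profile with $x_{\mathcal R}=\pm\tau$. By the first step it is globally BR-reachable, which proves (i). In case (ii), each $Z^{(y)}$ is BR-invariant in $\Gamma^{(y)}$, so $Z$ is also BR-invariant by $(\ast)$. ∎

The proof of the main theorem is now complete. The rest of this section records by-products.

**Remark 1.** Under the standing hypotheses of Theorem 2, both implications can be reversed. If $Z\subseteq\overline{\mathcal N}$ is globally BR-reachable or globally BR-stable, then by $(\ast)$ its slice $\{z:(y,z)\in Z\}\subseteq\mathcal N_{\mathcal S}^{(y)}$ has the same property in $\Gamma^{(y)}$, for $y=\pm\tau$.

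**Remark 2.** Lemma 2 also yields the robust paths that [1, Lemma 3] takes from [2]. Let $\mathcal G_{\mathcal R}$ be $(h^-,h^+)$-indecomposable for arbitrary $h^-\le h^+$, and run the process from a nonempty proper subset $P$.

If it ends at $\emptyset$, it consists of $|P|$ removals. If it ends at $\mathcal R$, replace each set $Q$ along the way by $Q\cup P$ and delete repetitions. An entry $i\notin P$ of $Q$ is also an entry of $Q\cup P$, so what remains is a sequence of $|\mathcal R\setminus P|$ valid additions. In either case, fewer than $|\mathcal R|$ moves suffice.

When $\mathcal V=\mathcal R$ and all weights are nonnegative, take $\tau=\mathbf 1$. Then $u_i(1,x_{-i})=d_i(P(x))+h_i$, so (7) holds for every field with $h^-\le h\le h^+$. The same moves therefore form a BR-path to consensus for all these fields.

**Corollary 1.** Consider an SNG and let $\tau$ satisfy (3). Suppose that (8) holds and that $\mathcal G_{\mathcal R}$ is $(h^-,h^+)$-indecomposable with $h^\pm$ as in (6).

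(i) If $\mathcal G_{\mathcal S}$ is structurally balanced, then $\overline{\mathcal N}$ is globally BR-reachable.

(ii) If $W_{\mathcal S\mathcal S}$ is symmetric, then $\overline{\mathcal N}$ has a globally BR-stable subset.

*Proof.* We check the conditions on $\Gamma^{(y)}$ in Theorem 2, which are trivial if $\mathcal S=\emptyset$. The game $\Gamma^{(y)}$ is the SNG on $\mathcal G_{\mathcal S}$ with field $g=h_{\mathcal S}+W_{\mathcal S\mathcal R}\,y$.

(i) Apply Lemmas 1 and 2 to this game, taking all of its players as the balanced group. The two bounds in (7) then coincide, so a set with no exit and no entry corresponds to a Nash equilibrium. Hence $\mathcal N_{\mathcal S}^{(y)}$ is globally BR-reachable.

(ii) We use the standard potential argument [8]. A unilateral switch changes $\Phi(z)=g^\top z+\frac12z^\top W_{\mathcal S\mathcal S}z$ by the same amount as the mover's utility, so $\Phi$ never decreases along a BR-path. Let $Z^{(y)}$ be the set of profiles from which no BR-path leads to a larger value of $\Phi$. This set consists of Nash equilibria and is BR-invariant. It is reached from any $z$ by maximizing $\Phi$ over the profiles reachable from $z$. ∎

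These statements correspond to [1, Corollaries 3 and 4]. Those are printed with $h_i$ in place of $\tau_ih_i$ in (6). We use the bounds that Theorem 2 requires.

**Example 1.** The order of the moves matters, as on the directed ring of [3, Example 2]. Take $\mathcal R=\{1,2,3\}$, $\mathcal S=\{4\}$, $h=0$, and nonzero weights
$$W_{12}=W_{23}=-2,\qquad W_{31}=2,\qquad W_{14}=1,\qquad W_{41}=-1.$$
Conditions (3) and (8) hold with $\tau=(1,-1,1)$. On the ring $1\to2\to3\to1$, a member of $P$ is an exit when her successor is outside $P$, and a nonmember is an entry when her successor is inside. Every nonempty proper subset has an exit, so indecomposability holds.

Unrestricted moves can cycle:
$$\{1,3\}\to\{3\}\to\{2,3\}\to\{2\}\to\{1,2\}\to\{1\}\to\{1,3\}.$$
Giving priority to exits produces $\{1,3\}\to\{3\}\to\emptyset$ instead. Once player $4$ plays her best response, the game is at the strict equilibrium $(-1,1,-1,1)$.

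## V. Concluding remarks

We have derived the stability theorem of [1] from one bound on the utilities and one scheduling rule. Each hypothesis on $\mathcal R$ is used once. Structural balance gives the bound (7), indecomposability determines where the moves stop, and strict cohesiveness keeps the group there. The argument constructs the polarizing path explicitly. It does not address how to test indecomposability efficiently, which is among the directions for further work in [1].
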